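# A Short Proof of the Prediction Error Bound for the Joint Sparsity Random Effects Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Related regression tasks can be solved by first learning a covariance matrix for their coefficients and then using it in a ridge penalty. The main theorem of Balasubramanian, Yu and Zhang bounds the resulting prediction error from both sides in terms of the error in that matrix. Their proof is a long perturbation calculation. We replace it by the expansion of one square, which shows that the quantity in the bounds is the sum of the rescaled variance and squared bias. The proof allows any design and singular covariances, and uses only second moments. We also restore two scalar factors that occur in the original proof but are missing from the printed statement. A projection argument then gives covariance consistency and asymptotic optimality.

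## 1 Introduction

In the random effects approach to multi-task learning, the coefficient vectors of all tasks share a covariance matrix $\bar\Omega$. Joint sparsity corresponds to zeros on its diagonal. Balasubramanian, Yu and Zhang [1] estimate $\bar\Omega$ by a convex program and run ridge regression with the estimate $\hat\Omega$. Their main result, Theorem 4.1, compares the prediction error $\mathcal R$ with an oracle term $D$ and a measure $\omega$ of the covariance error. For a ridge parameter $\lambda$ at least as large as the noise variance $\sigma^2$, their argument gives

$$\sigma^2(D+\lambda\omega)\le \mathcal R\le\lambda(D+\lambda\omega).$$

That argument substitutes $\hat\Omega=\bar\Omega+\Delta$, splits the result into three traces, and recombines them by repeated resolvent identities for nonsymmetric matrices. We show that this expansion is unnecessary. Write the variance as $\sigma^2v$ and the squared bias as $\lambda b$. Then

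$$\mathcal R=\sigma^2v+\lambda b\qquad\text{and}\qquad D+\lambda\omega=v+b,$$

and both bounds follow at once. To obtain the second identity, we write $D$ and $\omega$ in terms of the covariance of the responses and add them.

**Related work:** The ingredients are classical. Describing a shrinkage rule through an estimated inverse covariance of the observations, with a quadratic loss for that inverse, goes back to Efron and Morris [3]. Exact errors under a mismatched covariance appear in Sollich [9], in Esnaola, Tulino and Poor [4], and recently in Rivera [7]. Sollich's calculation is the closest to ours, since the terms containing the inverse of the true covariance cancel there too.

The usual route to an excess risk formula identifies the optimal predictor, computes its risk, applies orthogonality, and evaluates the difference between two predictors. Our proof needs none of these steps, and obtains the optimality of $\bar\Omega$ as a consequence. Jin, Balasubramanian and Paul [6] prove a related optimality statement for out-of-sample risk by Riemannian methods. The bias–variance split and the comparison of $\sigma^2$ with $\lambda$ are retained from [1].

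This paper makes two contributions. The first is the short proof, which Appendix A gives in full, together with the correct normalization of the theorem. The second is a self-contained treatment of covariance consistency, for which [1] appeals to the group Lasso analysis of Bigot et al. [2]. Theorems 4.1 and 4.2 and Corollary 1 are numbered to match their counterparts in [1].

## 2 Joint Sparsity Random Effects Model

There are $m$ independent tasks

$$y^{(\ell)}=X^{(\ell)}\bar\beta^{(\ell)}+\epsilon^{(\ell)},\qquad \ell=1,\dots,m,\tag{1}$$

with fixed designs $X^{(\ell)}\in\mathbb R^{n^{(\ell)}\times d}$. Within each task, the coefficients and the noise are independent and satisfy

$$E\,\bar\beta^{(\ell)}\bar\beta^{(\ell)\top}=\bar\Omega,\qquad E\,\epsilon^{(\ell)}=0,\qquad E\,\epsilon^{(\ell)}\epsilon^{(\ell)\top}=\sigma^2I,$$

where $\sigma^2>0$. This includes the Gaussian model of [1].

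We fix one task $\ell$, drop its superscript, and put $\Sigma=X^\top X$.

## 3 Joint Sparsity via Covariance Estimation

The procedure analyzed in [1] has two steps.

- Step 1: Obtain a positive semi-definite matrix $\hat\Omega$ from the other tasks. *Sparse covariance coding* takes $\hat\Omega=\mathrm{diag}(\hat w)$, where

$$\hat w\in\arg\min_{w\ge0}\ \frac12\sum_{k\ne\ell}\left\|y^{(k)}y^{(k)\top}-X^{(k)}\mathrm{diag}(w)X^{(k)\top}\right\|_F^2+\mu\sum_jw_j.\tag{2}$$

- Step 2: For a parameter $\lambda>0$, compute

$$\hat\beta=(\hat\Omega\Sigma+\lambda I)^{-1}\hat\Omega X^\top y.\tag{3}$$

For invertible $\hat\Omega$, formula (3) is the ridge estimator $(\Sigma+\lambda\hat\Omega^{-1})^{-1}X^\top y$. For singular $\hat\Omega$ it is the continuous extension, which confines $\hat\beta$ to the range of $\hat\Omega$. The pseudo-inverse convention of [1] must be read with this restriction, and the proof in [1] computes with this extension.

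## 4 Theoretical Analysis

We first state the prediction error bound and its consequences. We then compare it with the printed version, using a one-dimensional example.

### 4.1 Prediction Error

Hold $\hat\Omega$ fixed. For an estimate built from the other tasks, this means conditioning on them. The three quantities in [1, Theorem 4.1] are

$$
\begin{aligned}
\mathcal R&=E_{\bar\beta,\epsilon}\,\|X\hat\beta-X\bar\beta\|_2^2,\\
D&=\left\|X\bar\Omega^{1/2}\big(\bar\Omega^{1/2}\Sigma\bar\Omega^{1/2}+\lambda I\big)^{-1/2}\right\|_F^2,\\
\omega&=\left\|X(\hat\Omega\Sigma+\lambda I)^{-1}(\hat\Omega-\bar\Omega)\,\Sigma^{1/2}\big(\Sigma^{1/2}\bar\Omega\Sigma^{1/2}+\lambda I\big)^{-1/2}\right\|_F^2.
\end{aligned}
$$

**Theorem 4.1.** *Let $\lambda\ge\sigma^2$. For every design $X$ and all positive semi-definite $\bar\Omega$ and $\hat\Omega$,*

$$\sigma^2D+\sigma^2\lambda\,\omega\ \le\ \mathcal R\ \le\ \lambda D+\lambda^2\omega.\tag{4}$$

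*Moreover,*

$$\lambda^2\omega\le\lambda^{-1}\|X(\hat\Omega-\bar\Omega)X^\top\|_F^2\le\lambda^{-1}\|\Sigma(\hat\Omega-\bar\Omega)\|_F^2.\tag{5}$$

The proof is in Appendix A. At $\lambda=\sigma^2$ the two sides of (4) agree, so $\mathcal R=\sigma^2D+\sigma^4\omega$, which is minimized by $\hat\Omega=\bar\Omega$. Since (3) depends only on $\hat\Omega/\lambda$, the choice $(\lambda,\hat\Omega)=(\sigma^2,\bar\Omega)$ is optimal among all fixed quadratic regularizers.

The next result shows that Step 1 approaches this choice. As in [1], we take a common design with columns of equal length.

**Theorem 4.2.** *Let $m\ge2$, let $\bar\Omega$ be diagonal, and let all tasks have the same design $X\in\mathbb R^{n\times d}$, with columns of norm $r>0$. Suppose that $M=\max_kE\|y^{(k)}\|_2^4$ is finite. Then the estimator (2) with $\mu=(m-1)\sigma^2r^2$ satisfies*

$$E\,\|X(\hat\Omega-\bar\Omega)X^\top\|_F^2\le\frac{M}{m-1}.$$

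The proof is in Appendix B. In the Gaussian model, $M\le3\big(\mathrm{tr}(X\bar\Omega X^\top)+n\sigma^2\big)^2$. For fixed $n$ and bounded signal energy, the error is therefore $O(1/m)$, whatever the dimension and the sparsity.

**Corollary 1.** *In the setting of Theorem 4.2, take $\lambda=\sigma^2$. Then $\mathcal R\ge\sigma^2D$, and averaging over the other tasks gives*

$$E\,[\mathcal R-\sigma^2D]\le\frac{M}{\sigma^2(m-1)}.$$

*In particular, if $\sigma^2$ is fixed and $M/m\to0$, then the excess over the optimal error $\sigma^2D$ tends to zero in mean and in probability.*

*Proof.* By (4) and (5), $0\le\mathcal R-\sigma^2D\le\sigma^{-2}\|X(\hat\Omega-\bar\Omega)X^\top\|_F^2$. Apply Theorem 4.2 and Markov's inequality. □

### 4.2 Normalization of the Oracle Term

The statement printed in [1] is

$$\sigma^2\lambda\,\omega\le\mathcal R-D\le\lambda^2\omega.\tag{6}$$

It omits the factors $\sigma^2$ and $\lambda$ that multiply $D$ in (4). Appendix B of [1] places $\mathcal R$ between $\sigma^2$ and $\lambda$ times a sum of three traces, and evaluates that sum as $D+\lambda\omega$. Thus (4) is exactly what is derived there. The next proposition shows that (4) implies each half of (6) for all parameters at which that half is valid.

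**Proposition 1.** *Fix $\lambda\ge\sigma^2$. The upper bound in (6) holds for all $X,\bar\Omega,\hat\Omega$ if and only if $\lambda\le1$. The lower bound holds for all of them if and only if $\sigma^2\ge1$. Neither coefficient of $D$ in (4) can be improved.*

*Proof.* Sufficiency follows from (4) and $D\ge0$. For the remaining claims, take $n=d=1$, $X=1$ and $\hat\Omega=\bar\Omega=t>0$. Then

$$\omega=0,\qquad D=\frac t{t+\lambda},\qquad\mathcal R=\frac{\sigma^2t^2+\lambda^2t}{(t+\lambda)^2}.$$

The ratio $\mathcal R/D$ tends to $\lambda$ as $t\to0$ and to $\sigma^2$ as $t\to\infty$. □

In this example $\mathcal R$ exceeds the optimum $\sigma^2t/(t+\sigma^2)$ whenever $\lambda\ne\sigma^2$, although the covariance is known exactly. This is why Corollary 1, unlike its counterpart in [1], specifies $\lambda=\sigma^2$.

## 5 Discussion and Future Work

The prediction error bound is a bias–variance decomposition in which the two weights $\sigma^2$ and $\lambda$ are both replaced by the smaller one or by the larger one. The same proof therefore covers $0<\lambda<\sigma^2$, with the inequalities in (4) reversed. The consistency argument uses the common design, and controls $X\hat\Omega X^\top$ rather than $\hat\Omega$. We have not addressed support recovery, or consistency when the designs differ across tasks.

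## A Proof of Theorem 4.1

Define the symmetric $n\times n$ matrices

$$K=X\bar\Omega X^\top,\qquad \hat K=X\hat\Omega X^\top,\qquad C=K+\lambda I,\qquad P=(\hat K+\lambda I)^{-1}.$$

We use the standard push-through identity (see [5]),

$$U(VU+\lambda I)^{-1}=(UV+\lambda I)^{-1}U,$$

which is a rearrangement of $(UV+\lambda I)U=U(VU+\lambda I)$. In each use below, one of $UV$ and $VU$ is positive semi-definite. Since they have the same nonzero eigenvalues, both inverses exist.

**The risk.** Pushing $X$ through gives $X(\hat\Omega\Sigma+\lambda I)^{-1}=PX$. Hence $X\hat\beta=P\hat Ky=(I-\lambda P)y$, and

$$X\hat\beta-X\bar\beta=(I-\lambda P)\epsilon-\lambda PX\bar\beta.$$

The cross term has mean zero, so

$$\mathcal R=\sigma^2v+\lambda b,\qquad v=\|I-\lambda P\|_F^2\ge0,\qquad b=\lambda\,\mathrm{tr}(PKP)\ge0.\tag{7}$$

**The terms $D$ and $\omega$.** Pushing $X\bar\Omega^{1/2}$ through gives

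$$D=\mathrm{tr}(C^{-1}K)=n-\lambda\,\mathrm{tr}\,C^{-1}.\tag{8}$$

Pushing through $\Sigma^{1/2}$ and then $X^\top$ gives

$$\Sigma^{1/2}(\Sigma^{1/2}\bar\Omega\Sigma^{1/2}+\lambda I)^{-1}\Sigma^{1/2}=(\Sigma\bar\Omega+\lambda I)^{-1}\Sigma=X^\top C^{-1}X.$$

Substitute this into $\omega$, using $\|Z\|_F^2=\mathrm{tr}(ZZ^\top)$. Since $\hat K-K=P^{-1}-C$, we get

$$\omega=\|P(\hat K-K)C^{-1/2}\|_F^2=\|C^{-1/2}-PC^{1/2}\|_F^2.\tag{9}$$

**Their sum.** The last square expands to $\mathrm{tr}\,C^{-1}-2\,\mathrm{tr}\,P+\mathrm{tr}(PCP)$. The term $\mathrm{tr}\,C^{-1}$ cancels against (8), and $C=\lambda I+K$ gives

$$D+\lambda\omega=\big(n-2\lambda\,\mathrm{tr}\,P+\lambda^2\,\mathrm{tr}\,P^2\big)+\lambda\,\mathrm{tr}(PKP)=v+b.$$

By (7) and $\sigma^2\le\lambda$, we have $\sigma^2(v+b)\le\mathcal R\le\lambda(v+b)$. This is (4).

For (5), apply the operator norm bounds $\|P\|\le\lambda^{-1}$ and $\|C^{-1/2}\|\le\lambda^{-1/2}$ in (9). Then, with $Z=\Sigma(\hat\Omega-\bar\Omega)$, Cauchy–Schwarz gives $\|\hat K-K\|_F^2=\mathrm{tr}(Z^2)\le\|Z\|_F^2$. □

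## B Proof of Theorem 4.2

We use the standard fact that Euclidean projection onto a closed convex set does not increase distances. The idea that a sign constraint can replace a sparsity penalty is familiar from non-negative least squares [8].

Keep $K$ and $\hat K$ as above, and put

$$S=\frac1{m-1}\sum_{k\ne\ell}y^{(k)}y^{(k)\top}-\sigma^2I,$$

so that $ES=K$. For $Q=X\mathrm{diag}(w)X^\top$, the penalty in (2) equals $(m-1)\sigma^2\,\mathrm{tr}\,Q$. Up to a term independent of $w$, the objective is therefore $\frac{m-1}2\|S-Q\|_F^2$.

Thus $\hat K$ is the projection of $S$ onto the convex cone $\{X\mathrm{diag}(w)X^\top:w\ge0\}$. This cone is finitely generated, hence closed, and it contains $K$. It follows that $\|\hat K-K\|_F\le\|S-K\|_F$. By independence of the tasks,

$$E\|S-K\|_F^2=\frac1{(m-1)^2}\sum_{k\ne\ell}\Big(E\|y^{(k)}\|_2^4-\|K+\sigma^2I\|_F^2\Big)\le\frac M{m-1}.\qquad\square$$

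**Comparison of hypotheses.** Our convergence statement uses the scale condition $M/m\to0$, which [1] does not state. Instead, [1] takes $n$ fixed and $m,d\to\infty$ with $\sqrt s\ln d/m\to0$, and assumes

$$\theta<\frac{\rho_{\min}(s)^2}{4s\,\rho_{\max}(\Sigma)}.$$

Here $s\ge1$ is the sparsity, $\theta$ is the largest absolute inner product between distinct columns, $\rho_{\max}$ denotes the largest eigenvalue, and $\rho_{\min}(s)$ is the smallest eigenvalue among Gram matrices of at most $s$ columns.

No case is lost by the change, because this coherence condition forces $d$ to stay bounded. Indeed, $\rho_{\min}(s)\le r^2$ and $\rho_{\max}(\Sigma)\ge dr^2/n$, so the condition implies $\theta<nr^2/(4d)$. If $d>n$, the Gram matrix of any $n+1$ columns is singular. It is then not strictly diagonally dominant, so $r^2\le n\theta$. Together these give $d<n^2/4$. Theorem 4.2 above places no restriction on $d$.
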